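\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prp}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\def\eps{\varepsilon}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\cX{\mathcal{X}}
\def\hK{\widehat K}
\def\hc{{\rm HC}}
\newcommand{\IND}[1]{\mathbb{I}\{#1\}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\conv}{conv}

\begin{document}
\title{Detecting Sparse Mixtures in a Multivariate Two-Sample Problem:\\ How Many Controls Replace a Known Null?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A treatment shifts a fraction $\eps$ of $n$ subjects, and the null distribution, log-concave on $\R^d$, is seen only through $m\ge n$ controls. We determine, up to logarithmic factors, how much is lost against the oracle likelihood ratio test, for every fixed $d$ and all $m$, $n$ and $\eps$. To match the oracle, about $n(n\eps)^{(d-1)/2}$ controls are necessary and sufficient. In particular, a balanced design, which loses nothing to first order on the line, loses a power of $n$ in every sparsity regime once $d\ge2$. The optimal loss is attained by a single higher criticism test built from estimated level sets, which is valid under every null distribution.
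\end{abstract}

\section{Introduction}
Ingster \cite{ingster} and Donoho and Jin \cite{dj} determined when a few shifted observations can be detected against a known null distribution. In a clinical trial the null is available only through a control group. Huang \cite{huang} showed that, for sparse generalized Gaussian mixtures on the line, a control group comparable in size to the treatment group is to first order as good as a known null. We ask how many controls are needed when each subject is measured on $d$ endpoints and the null obeys only a shape constraint.

Let $X_1,\dots,X_m\sim F$ and $Y_1,\dots,Y_n\sim G$ be independent observations in $\R^d$, and let $F_v$ denote the law of $X_1+v$. The problem is to test
\begin{equation}\label{problem}
\mathcal H_0: G=F\qquad\text{versus}\qquad \mathcal H_1: G=(1-\eps)F+\eps F_\mu,\quad 0<\eps\le1,\quad \mu\in\R^d.
\end{equation}
The dimension is fixed and $n\to\infty$, while $m$, $F$, $\eps$ and $\mu$ may depend on $n$. We suppose that
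\begin{equation}\label{mn}
n\le m\le n^d.
\end{equation}
The upper limit is harmless, since $n^d$ controls will turn out to be enough to match the oracle. The risk of a test at $(F,\eps,\mu)$ is the sum of its two error probabilities. We call a test asymptotically powerful when its risk tends to $0$, and asymptotically powerless when its risk is at least $1-o(1)$.

Throughout, $L=\log n$ and $n$ is large. We write $a\lesssim b$ for $a\le Cb$, and $a\lessapprox b$ for $a\le L^Cb$. Constants depend only on $d$ unless we say otherwise. The closed unit ball is $B$.

\subsection{A benchmark: the oracle in the log-concave mixture model}
Let $F$ have a log-concave density $f$, taken upper semicontinuous, and let $g$ be the density of $G$ under $\mathcal H_1$. An oracle who knows $(F,\eps,\mu)$ uses the likelihood ratio test. Its performance is governed by the information
\[
I=nH^2(F,G),\qquad H^2(F,G)=\int(\sqrt f-\sqrt g)^2 .
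\]
The oracle is asymptotically powerful exactly when $I\to\infty$. The classical detection boundaries are evaluations of this criterion \cite{caiwu}.

We show that when $F$ is unknown, the information required in the worst case is $1+\Delta$ up to logarithmic factors, where
\begin{equation}\label{Delta}
\Delta=\Delta_1\wedge\Delta_2,\qquad
\Delta_1=\frac{\sqrt n}{m^{1/(d+1)}},\qquad
\Delta_2=\Big(\frac nm\Big)^{\frac2{d+3}}(n\eps)^{\frac{d-1}{d+3}}.
\end{equation}
Theorem~\ref{thm:lower} is the lower bound and Theorem~\ref{thm:upper} is the upper bound. To express them as a detection boundary, let $\eps=n^{-\beta}$ with $0\le\beta<1$, let $m\asymp n^\alpha$, and consider all log-concave alternatives with $I\ge n^r$, where $r>0$. The minimax risk tends to $0$ if $r>r^*$ and to $1$ if $r<r^*$, with
\begin{equation}\label{boundary}
r^*=\bigg[\Big(\frac12-\frac{\alpha}{d+1}\Big)\wedge\frac{(d-1)(1-\beta)-2(\alpha-1)}{d+3}\bigg]_+ .
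\end{equation}
In a balanced design, $\alpha=1$, this is
\[
r^*=\begin{cases}
\dfrac{d-1}{2(d+1)}, & 0\le\beta\le\dfrac{d-1}{2(d+1)},\\[3mm]
\dfrac{(d-1)(1-\beta)}{d+3}, & \dfrac{d-1}{2(d+1)}<\beta<1 .
\end{cases}
\]
So the conclusion of \cite{huang} holds over all log-concave nulls on the line, and it fails at every sparsity level in every higher dimension. Moreover, $r^*=0$ exactly when $\alpha\ge1+(d-1)(1-\beta)/2$. The number of controls that replaces a known null is therefore, to first order,
\[
m=n\,(n\eps)^{(d-1)/2}.
\]
With three endpoints, for instance, each treated subject needs as many controls as there are responders in the whole trial.

The exponent in $\Delta_2$ has a simple explanation. Suppose that a fraction $p$ of the responders land in a thin layer just outside a level set of $f$. A polytope needs about $p^{-(d-1)/2}$ facets to resolve this layer. Beyond each facet there may be a null mass of about $1/m$ that the controls have missed. Thus $n\eps p$ responders must be seen against noise of size $(np^{-(d-1)/2}/m)^{1/2}$, and the two balance when $n\eps p=\Delta_2$.

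The closest results on matching an oracle are univariate. Besides \cite{huang}, Arias-Castro and Wang \cite{acw} detect sparse mixtures under an unknown symmetric null. Compton and Valiant \cite{cv} and Wang and Gao \cite{wg} attain the Hellinger benchmark in location estimation with unknown symmetric log-concave noise, and \cite{cv} shows that this is impossible for symmetric unimodal noise. Multivariate sparse mixtures with a known null are studied in \cite{kotekal,lmm}. Trade-offs between reference and test sample sizes, including square-root laws like the one above, appear in likelihood-free testing \cite{gp,gjps}; see also \cite{gbc}. In that setting a labeled sample from the contaminating distribution is also given.

Two known rates are related to $\Delta_1$. The quantity $m^{-2/(d+1)}$ is, up to logarithms, the squared Hellinger rate for estimating a log-concave density when $d\ge2$ \cite{ks,kdr}. For $m=n$, the ratio $\Delta_1/n$ is the rate for estimating the volume of a convex body \cite{br}. We know of no precedent for $\Delta_2$, which governs the sparse regime and determines the number of controls.

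\subsection{The level-set higher criticism test}
Take three disjoint groups of $\lfloor m/3\rfloor$ controls. Use the sample mean and covariance of the first group to standardize all the data, and accept $\mathcal H_0$ if this covariance is singular.

The second group, denoted $\cX$, is used to estimate the level sets $K_\rho=\{f\ge\rho\}$. A \emph{$\rho$-cluster} is a set $T=\cX\cap P$, where $P$ is an intersection of at most $d+2$ halfspaces, such that
\[
|T|\ge L^2+m\rho\vol(\conv T).
\]
Define
\[
\hK_\rho=\bigcap\big\{\conv(\cX\setminus U):\ U\text{ an open halfspace containing no $\rho$-cluster}\big\}.
\]
This is a polytope, possibly empty, and it shrinks as $\rho$ grows. The construction combines halfspace depth with the excess mass idea of Hartigan \cite{hartigan}.

We look for responders in a translate of one level set, outside an enlargement of another. The corresponding sets and scores are
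\begin{equation}\label{score}
A=(\hK_{\rho'}+t\nu)\setminus(\hK_\rho+\delta B),\qquad
\psi(x)=\sum_{j=t\wedge0}^{(t\vee0)-1}\IND{x+j\nu\in A}.
\end{equation}
Here $\rho,\rho',\delta$ range over the powers of $2$ in $[m^{-4},m]$, the integer $t$ satisfies $1\le|t|\le m^2$, and $\nu\in m^{-2}\mathbb Z^d$ satisfies $|\nu|\le2m$. Let $\Psi$ consist of these scores and the score $\IND{|x|>m/2}$.

Let $n_1=\lfloor n/3\rfloor$, and let $X'_1,\dots,X'_{n_1}$ be controls from the third group. With $0/0=0$, the statistic is
\begin{equation}\label{HC}
\hc=\max_{\psi\in\Psi}\frac{\big|\sum_{i\le n_1}[\psi(Y_i)-\psi(X_i')]\big|}{\sqrt{\sum_{i\le n_1}[\psi(Y_i)-\psi(X_i')]^2}},
\end{equation}
and we reject when $\hc\ge\log n$. The test uses no knowledge of $F$, $\eps$ or $\mu$. There are only polynomially many clusters, hulls and scores, so for fixed $d$ it takes polynomially many arithmetic operations. The degree of the polynomial is too high for practical use, and we have not optimized it or the powers of $L$.

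\section{Lower bound}
The lower bound holds in every neighborhood of every log-concave distribution, the standard normal included. It also applies to tests that know $\eps$ and $\mu$.

\begin{thm}\label{thm:lower}
Consider \eqref{problem} under \eqref{mn}, with $d\ge2$ and $\Delta\ge L^2$. Fix a log-concave $F^*$ and $\xi>0$. There are shifts $\mu_n$ with the following property. For every sequence of tests, there are log-concave $F_n$ within total variation distance $\xi$ of $F^*$ such that, at $(F_n,\eps,\mu_n)$, we have $I>\Delta/L^2$ and the tests are asymptotically powerless.
\end{thm}

When $\Delta<L^2$, the oracle's own requirement $I\to\infty$ already matches $1+\Delta$ up to logarithms.

\begin{proof}
Removing random caps from a convex body is a classical device \cite{mt,ks}. We first give the density a steep exponential edge, and then remove caps far down this edge. There the controls are scarce, although the responders come from the bulk. In this proof constants may depend on $F^*$ and $\xi$, and we take $\xi<1/2$.

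\medskip\noindent\emph{Step 1: parameters.} Put
\[
M=\frac{m\Delta^2}{n}=m^{\frac{d-1}{d+1}}\wedge(mn\eps^2)^{\frac{d-1}{d+3}}\ge L^4 .
\]
Let $q=\lfloor(M/L^2)^{1/(d-1)}\rfloor$, $N=q^{d-1}$ and $\ell=1/(3q)$. Then $N\asymp M/L^2\to\infty$. Define
\[
\zeta=\frac1\eps\sqrt{\frac{m}{nNL}},\qquad \lambda=1+\zeta,\qquad w=\frac{\lambda N}{m},\qquad \sigma=w\log\lambda,\qquad \mu=(0,\dots,0,\sigma).
\]
Since $N\le M/L^2$,
\[
wN^{\frac2{d-1}}=\frac{N^{\frac{d+1}{d-1}}}{m}+\frac{N^{\frac{d+3}{2(d-1)}}}{\eps\sqrt{mnL}}=o(1/L).
\]
Hence $w=o(\ell^2/L)$, $\lambda\le m$ and $\sigma=o(\ell^2)$. We also record that
\begin{equation}\label{zeta}
n\eps^2\zeta^2/m=1/(NL).
\end{equation}

\noindent\emph{Step 2: the prior.} Let $e^{-V}$ be the density of $F^*$. The convex Lipschitz functions $\inf_u\{V(u)+k|\cdot-u|\}$ increase to $V$ as $k\to\infty$, and they grow at least linearly. By dominated convergence there is a log-concave density $f_1$, with $\log f_1$ Lipschitz, within total variation distance $\xi/2$ of $F^*$. Write $x=(z,y)\in\R^{d-1}\times\R$. Fix $y_0$ so that $f_1$ gives mass at least $1-\xi/2$ to $\{y+|z|^2\le y_0\}$.

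Divide $[0,1]^{d-1}$ into blocks $Q_1,\dots,Q_N$ of side $3\ell$, and divide each block into cubes of side $\ell$. Let $\Gamma$ be the set of centers of the small cubes. Let $Q_j^0$ be the central cube of $Q_j$ and $c_j$ its center. For $c\in\Gamma$ the function $\phi_c(z)=|z|^2-|z-c|^2$ is affine. Set
\[
s(x)=y-y_0+\max_{c\in\Gamma}\phi_c(z),\qquad s_j(x)=y-y_0+\phi_{c_j}(z).
\]
Then $s$ is convex, $s_j\le s$, and $s_j=s$ when $z\in Q_j^0$. If $z\notin Q_j$, some coordinate of $z-c_j$ is at least $3\ell/2$ in absolute value. Comparing $c_j$ with its neighbor in that direction gives
\begin{equation}\label{guard}
s_j\le s-2\ell^2\qquad\text{when } z\notin Q_j .
\end{equation}
For $\tau\in(0,\infty]^N$ define
\[
f_0=f_1e^{-s_+/w},\qquad f_\tau=f_0\,\IND{s\le2\ell^2}\prod_{j=1}^N\IND{s_j\le\tau_j},\qquad g_\tau=(1-\eps)f_\tau+\eps f_\tau(\cdot-\mu).
\]
The function $f_\tau$ is log-concave. It is at most $f_1$, with equality on $\{y+|z|^2\le y_0\}$. So its mass lies in $[3/4,1]$, and its normalization $F^\tau$ is within distance $\xi$ of $F^*$.

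Draw the $\tau_j$ independently. With probability $1/2$ let $\tau_j=\infty$, and otherwise let $\tau_j$ be uniform on $[\sigma,\sigma+w]$. We use this prior under both hypotheses.

\medskip\noindent\emph{Step 3: the information is large.} With probability tending to one, at least $N/4$ of the $\tau_j$ are finite. For each such $j$, the function $f_\tau$ vanishes on $\{z\in Q_j^0,\ \tau_j<s\le\tau_j+\sigma\}$. As $f_1$ is bounded below on bounded sets, the mass that $f_\tau(\cdot-\mu)$ gives to this set is at least a constant times
\[
\ell^{d-1}\int_{\tau_j-\sigma}^{\tau_j}e^{-u/w}\,du\gtrsim\frac wN\Big(1-\frac1\lambda\Big)=\frac\zeta m .
\]
Consequently $I\gtrsim n\eps N\zeta/m=\sqrt{nN/(mL)}\asymp\Delta/L^{3/2}$.

\medskip\noindent\emph{Step 4: reduction to independent columns.} Replace the samples by independent Poisson processes. The first has intensity $2mf_\tau$. The second has intensity $2nf_\tau$ under the null and $2ng_\tau$ under the alternative. With probability tending to one they have at least $m$ and $n$ points, and random subsamples then reproduce the original experiment. So it is enough to show that the two Poisson mixtures merge in total variation.

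We may discard the points outside $\Omega=\{s\le2\ell^2\}$, since their expected number is at most $2ne^{-(2\ell^2-\sigma)/w}\to0$. Let $\Omega_j=\Omega\cap\{z\in Q_j\}$, and let $\Omega_0$ be the rest of $\Omega$. By \eqref{guard}, the intensities on $\Omega_j$ depend only on $\tau_j$, and those on $\Omega_0$ do not depend on $\tau$. The two mixtures are thus products $\bigotimes_{j=0}^NP^0_j$ and $\bigotimes_{j=0}^NP^1_j$.

Let $R=f_0(\cdot-\mu)/f_0$, so that $R=(1+O(\sigma))e^{(s_+\wedge\sigma)/w}$. Because $f_1$ decays exponentially, $\int\sup_yf_1(z,y)\,dz<\infty$. Using also $\log\lambda\le\zeta/\sqrt\lambda$, we get
\[
\int(R-1)^2f_0\lesssim\sigma^2+\int_0^\infty\big(e^{(u\wedge\sigma)/w}-1\big)^2e^{-u/w}\,du\lesssim\frac{w\zeta^2}{\lambda}=\frac{N\zeta^2}m .
\]
By \eqref{zeta}, the numbers $\chi_j=n\eps^2\int_{\Omega_j}(R-1)^2f_0$ therefore satisfy
\begin{equation}\label{chi}
\sum_{j=0}^N\chi_j\lesssim1/L .
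\end{equation}

\noindent\emph{Step 5: one column.} Fix $j\ge1$, write $\tau$ for $\tau_j$, and take inner products in $\mathrm L^2(\Omega_j,f_0\,dx)$. Define
\[
a_\tau=\frac{f_\tau}{f_0}-1=-\IND{s_j>\tau},\qquad
b_\tau=\frac{g_\tau-f_\tau}{f_0}=\eps(R-1)\IND{s_j\le\tau+\sigma}+\eps\IND{\tau<s_j\le\tau+\sigma}.
\]
We use three estimates.
\begin{enumerate}
\item[(i)] The set $E=\Omega_j\cap\{s>\sigma\}$ supports $a_\tau$ and has $f_0$-mass $\lesssim w/(N\lambda)=1/m$.
\item[(ii)] The strip $\Omega_j\cap\{\tau<s_j\le\tau+\sigma\}$ lies in $E$ and has $f_0$-mass $\lesssim(1-1/\lambda)/m\le(1\wedge\zeta)/m$.
\item[(iii)] A given point lies in this strip with prior probability at most $\sigma/w\le\zeta$.
\end{enumerate}
Let $\tau'$ be an independent copy of $\tau$, and put
\[
v=2n\langle b_\tau,a_{\tau'}\rangle,\qquad v'=2n\langle a_\tau,b_{\tau'}\rangle,\qquad u=2n\langle b_\tau,b_{\tau'}\rangle .
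\]
By (i), (ii) and $n\le m$, both $m\|a_\tau\|^2$ and $n\|b_\tau\|^2$ are bounded. Hence so are $v$, $v'$ and $u$. More precisely, (i)--(iii) and \eqref{zeta} give
\begin{align*}
v^2+v'^2&\lesssim n^2\eps^2\Big(\frac{\|R-1\|^2}m+\frac{\zeta^2}{m^2}\Big)\le\chi_j+\frac1{NL},\\
\E|u|&\le2n\big\|\E|b_\tau|\big\|^2\lesssim n\eps^2\Big(\|R-1\|^2+\frac{\zeta^2}m\Big)=\chi_j+\frac1{NL}.
\end{align*}
Let $\Pi$ be the null law on $\Omega_j$ when $\tau=\infty$. Then $P_j^0\ge\Pi/2$. Recall that if two Poisson processes have intensities $(1+a)\Lambda$ and $(1+b)\Lambda$, the product of their likelihood ratios against intensity $\Lambda$ has mean $\exp(\int ab\,d\Lambda)$ under $\Lambda$. Bounding the squared Hellinger distance by the chi-squared divergence, we obtain
\begin{align*}
H^2(P^0_j,P^1_j)&\le2\int\Big(\frac{dP_j^1}{d\Pi}-\frac{dP_j^0}{d\Pi}\Big)^2d\Pi\\
&=2\,\E\Big[e^{2(m+n)\langle a_\tau,a_{\tau'}\rangle}\big\{(e^v-1)(e^{v'}-1)+e^{v+v'}(e^u-1)\big\}\Big]
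\lesssim\chi_j+\frac1{NL}.
\end{align*}
On $\Omega_0$ the same identity gives $H^2(P_0^0,P_0^1)\le e^{2\chi_0}-1\lesssim\chi_0$.

The squared Hellinger distance is subadditive over products. By \eqref{chi} it is $O(1/L)$ between the two mixtures. Every test thus has average risk at least $1-o(1)$ under the prior. Risks are bounded, so some $\tau$ in the event of Step~3 has risk at least $1-o(1)$. We take $F_n=F^\tau$.
\end{proof}

In \cite{huang} the null does not change with $n$. The loss persists in that setting along a subsequence, and it does so for a typical null in the sense of Baire.

\begin{cor}
Let $m$ and $\eps$ be as in Theorem~\ref{thm:lower}, and fix a sequence of tests. There is a dense $G_\delta$ set of log-concave $F$, in the total variation metric, each admitting shifts $\mu_n$ such that along a subsequence $I>\Delta/L^2$ and the tests are asymptotically powerless.
\end{cor}

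\begin{proof}
The log-concave densities are closed in $\mathrm L^1$, so they form a complete metric space. Let $O_k$ be the set of $F$ for which some $n\ge k$ and some $\mu$ give $I>\Delta/L^2$ and risk larger than $1-1/k$. Both quantities are continuous in $F$, so $O_k$ is open. It is dense by Theorem~\ref{thm:lower}. Baire's theorem applies to $\bigcap_kO_k$.
\end{proof}

\section{The level-set higher criticism test}

\begin{thm}\label{thm:upper}
Consider \eqref{problem} under \eqref{mn}, with $d\ge1$. The probability that $\hc\ge\log n$ tends to $0$ under $\mathcal H_0$, uniformly over all distributions $F$. There is a constant $C_*=C_*(d)$ such that it tends to $1$ under $\mathcal H_1$, uniformly over all log-concave $F$ and all $\eps,\mu$ with
\begin{equation}\label{cond}
I\ge(1+\Delta)L^{C_*}.
\end{equation}
\end{thm}

Besides Helly's theorem, we use the following known results.
\begin{enumerate}
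\item[(F1)] A log-concave density with mean zero and identity covariance is at most $Ce^{-c|x|}$; see \cite{ks}.
\item[(F2)] Marginals of log-concave functions are log-concave \cite{prekopa}.
\item[(F3)] If $K\subset RB$ is nonempty, compact and convex, and $0<\delta\le R$, then some intersection $P$ of at most $C(R/\delta)^{(d-1)/2}$ closed halfspaces satisfies $K\subset P\subset K+\delta B$ \cite{dudley}.
\item[(F4)] A bounded convex set $D$ of positive volume lies in a simplex of volume at most $\kappa_0\vol(D)$, with $\kappa_0=\kappa_0(d)$. This follows from John's ellipsoid theorem.
\item[(F5)] Let $\widehat F$ be the empirical measure of $k$ draws from $F$. With probability at least $1-1/k$, we have $|\widehat F(P)^{1/2}-F(P)^{1/2}|\le C\sqrt{(\log k)/k}$ for all $P$ in a given VC class, where $C$ depends only on the VC dimension \cite[Section 5.1]{bbl}.
\end{enumerate}

Let $F$ be log-concave. By (F1) and Chebyshev's inequality, with probability tending to one uniformly in $F$, the standardization produces a null whose mean has norm at most $1$ and whose covariance has eigenvalues in $[1/2,2]$. We condition on a first group for which this holds, and we work in the standardized coordinates. The form of \eqref{problem} and the value of $I$ are unchanged, and now
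\begin{equation}\label{env}
f(x)\le Ce^{-c|x|}.
\end{equation}

The first lemma says that $\hK_\rho$ stays inside a true level set, and that it misses little mass in any one direction.

\begin{lem}\label{lem:level}
There is $\kappa=\kappa(d)\ge1$ such that, with probability tending to one uniformly in $F$, the following hold for all $\rho>0$.
\begin{enumerate}
\item[(a)] $\hK_\rho\subset K_{\rho/\kappa}$.
\item[(b)] $F(U\cap K_{\kappa\rho})\lesssim L^2/m$ for every halfspace $U$ disjoint from $\hK_\rho$.
\end{enumerate}
\end{lem}

\begin{proof}
Take $\kappa=16\kappa_0$. Almost surely $\cX$ is in general position. By (F5), with probability tending to one, every intersection $P$ of at most $d+2$ halfspaces satisfies
\begin{equation}\label{vc}
mF(P)/8-L^2/2\le|\cX\cap P|\le mF(P)+L^2/2 .
\end{equation}

(a) A point $x\notin K_{\rho/\kappa}$ lies in an open halfspace $U$ on which $f<\rho/\kappa$. Suppose that $U$ contains a $\rho$-cluster $T$, and enclose $\conv T$ in a simplex $S$ as in (F4). Applying \eqref{vc} to $S\cap U$ gives $|T|\le m\rho\vol(\conv T)+L^2/2$, a contradiction. So $\hK_\rho\subset\conv(\cX\setminus U)$, and this set does not contain $x$.

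(b) First let $U$ be an open halfspace containing no $\rho$-cluster, and let $D=U\cap K_{\kappa\rho}$. If $F(D)>0$, enclose $D$ in a simplex $S$ with $\vol(S)\le\kappa_0\vol(D)\le F(D)/(16\rho)$. Since $\cX\cap S\cap U$ is not a cluster,
\[
mF(D)/8-L^2/2\le|\cX\cap S\cap U|\le L^2+mF(D)/16 .
\]
Thus $F(D)\le24L^2/m$.

Now represent each of the finitely many hulls that define $\hK_\rho$ as a finite intersection of closed halfspaces. The complements of these halfspaces contain no $\rho$-cluster. By Helly's theorem, a halfspace disjoint from $\hK_\rho$ is covered by at most $d+1$ of these complements. This proves (b).
\end{proof}

We condition on a second group for which Lemma~\ref{lem:level} holds. Put $\omega=m^{-2/(d+1)}$, so that $\Delta_1^2=n\omega$. There is a constant $C_0\ge0$ such that, for all $\rho\ge m^{-4}$, $0<\delta\le1$ and $v\in\R^d$,
\begin{align}
F\big(K_{\kappa\rho}\setminus(\hK_\rho+\delta B)\big)&\le L^{C_0}\delta^{-(d-1)/2}/m,\label{leak}\\
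F_v\big((\hK_\rho+\delta B)\setminus\hK_\rho\big)&\le L^{C_0}\delta,\label{shell}\\
F(K_{\kappa\rho}\setminus\hK_\rho)&\le L^{C_0}\omega.\label{miss}
\end{align}
Indeed, by (a) and \eqref{env}, $\hK_\rho$ lies in a ball of radius $O(L)$. By (F3), the complement of $\hK_\rho+\delta B$ is covered by $O((L/\delta)^{(d-1)/2})$ halfspaces disjoint from $\hK_\rho$; two suffice if $\hK_\rho$ is empty. So (b) gives \eqref{leak}. The set in \eqref{shell} has volume $O(L^{d-1}\delta)$ by Steiner's formula, and $f$ is bounded. Adding these two bounds at $\delta=\omega$, and enlarging $C_0$, gives \eqref{miss}.

For a score $\psi$, let $Z=\psi(Y_1)-\psi(X_1')$, and define the signal-to-noise ratios under $\mathcal H_1$ by
\[
S(\psi)=\frac{n(\E Z)^2}{\E Z^2},\qquad S^*=\max_{\psi\in\Psi}S(\psi).
\]
We also set
\[
p(v,\lambda)=F\{y:f(y+v)\le f(y)/\lambda\},\qquad\lambda_0=16\kappa^4,\qquad\theta=L^{C_0+3}\omega .
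\]
Thus $p(v,\lambda)$ is the $F_v$-probability that the likelihood ratio of $F_v$ to $F$ is at least $\lambda$. In the next two lemmas we suppose that $\mu$ is one of the grid points $\nu$ and that $I\ge2$. Let $h=H^2(F,F_\mu)$. By convexity,
\begin{equation}\label{convex}
I\le n\eps h,
\end{equation}
so that $\eps\ge1/n$ and $h\ge1/n$.

\begin{lem}\label{lem:signal}
Let $t$ be an integer with $1\le|t|\le m^2$, let $\lambda_0\le\lambda\le\lambda_0/\eps$, and suppose that $p=p(t\mu,\lambda)\ge\theta$. Then
\begin{equation}\label{S1}
S^*\gtrapprox n\eps^2p/t^2 .
\end{equation}
If $t=1$, then also
\begin{equation}\label{S2}
S^*\gtrapprox(n\eps^2\lambda p)\wedge\Big(\frac{n\eps^2p^2}{\omega}\vee mn\eps^2p^{(d+3)/2}\Big).
\end{equation}
\end{lem}

\begin{proof}
Write $v=t\mu$. By \eqref{env}, $f$ is bounded and $F\{f<m^{-2}\}\lessapprox m^{-2}$, which is negligible compared with $p$. So there is a power of two $\rho'$, with $m^{-2}\lesssim\rho'\lesssim1$, for which the set
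\[
W=\{y:\kappa\rho'\le f(y)<2\kappa\rho',\ f(y+v)\le f(y)/\lambda\}
\]
has $F(W)\ge p/L^2$. Choose powers of two $\rho$ and $\delta$ with
\[
2\kappa^2\rho'/\lambda\le\rho<4\kappa^2\rho'/\lambda,\qquad \tfrac12pL^{-C_0-3}<\delta\le pL^{-C_0-3}.
\]
These belong to the grid, and $\rho\le\rho'$. Let $A$ and $\psi$ be given by \eqref{score} with $\nu=\mu$, and put $a=F_v(A)$.

\emph{The set $A$ has large shifted mass.} For $y\in W$ we have $f(y+v)<\rho/\kappa$, so $y+v\notin\hK_\rho$ by Lemma~\ref{lem:level}(a). Hence $y+v\in A$, unless $y\in K_{\kappa\rho'}\setminus\hK_{\rho'}$ or $y+v\in(\hK_\rho+\delta B)\setminus\hK_\rho$. By \eqref{shell} and \eqref{miss}, each exception has probability at most $p/L^3$. Therefore $a\ge p/(2L^2)$.

\emph{It has small null mass.} Since $A-v\subset K_{\rho'/\kappa}$, we have $\vol(A)\le\kappa a/\rho'$. With $e=F(A\cap K_{\kappa\rho})$,
\begin{equation}\label{FA}
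F(A)\le\kappa\rho\vol(A)+e\le\frac{\lambda_0a}{4\lambda}+e .
\end{equation}
By \eqref{leak} and \eqref{miss},
\begin{equation}\label{e}
e\lessapprox\omega\wedge\frac{p^{-(d-1)/2}}m\qquad\text{and}\qquad e\le\frac p{L^3}\le\frac a4 .
\end{equation}
In particular $F(A)\le a/2$.

\emph{Intermediate shifts are controlled.} Let $j$ lie between $0$ and $t$. Suppose that $y\in\hK_{\rho'}$ and $y+j\mu\in A$. The convex set $\hK_\rho+\delta B$ contains $y$ but not $y+j\mu$, so it does not contain $y+t\mu$. This shows that $(A-j\mu)\cap\hK_{\rho'}\subset A-v$. Hence
\[
F_{j\mu}(A)\le a+F(K_{\kappa\rho'}\setminus\hK_{\rho'})+\kappa\rho'\vol(A)\lesssim a .
\]

The sum defining $\psi$ telescopes in expectation, giving
\[
|\E Z|=\eps\,[F_{t\mu}(A)-F(A)]\ge\eps a/2 .
\]
By the Cauchy--Schwarz inequality and the bound on intermediate shifts, $\E Z^2\lesssim t^2a$. This proves \eqref{S1}. When $t=1$, the score is the indicator of $A$, and \eqref{FA} gives
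\[
\E Z^2\lesssim F(A)+\eps a\lesssim a/\lambda+e .
\]
Together with \eqref{e}, this proves \eqref{S2}.
\end{proof}

A shift may be too small to create a large likelihood ratio on a set that can be estimated. In that case we learn the set for a multiple of the shift, which is the purpose of the parameter $t$.

\begin{lem}\label{lem:amplify}
We have $S^*\gtrapprox n\eps^2h\,(1\wedge h/\omega)$.
\end{lem}

\begin{proof}
Let $h(t)=H^2(F,F_{t\mu})$. By (F2), the affinity $1-h(t)/2=\int\sqrt{f(x)f(x-t\mu)}\,dx$ is log-concave in $t$, and it equals $1$ at $t=0$. So for $t\ge1$ it is at most $(1-h/2)^t$, which gives $h(t)\ge1\wedge(th/2)$. Take $t_0=\lceil2\theta L^2/h\rceil$, and note that $\theta L^2\le1$. Considering the cases $t_0=1$ and $t_0>1$, we find
\begin{equation}\label{t0}
h(t_0)\ge\theta L^2,\qquad h(t_0)/t_0^2\gtrapprox h\,(1\wedge h/\omega).
\end{equation}

Let $D_v=\log f(X)-\log f(X+v)\in(-\infty,\infty]$, with $X\sim F$. Split the integral defining $h(t_0)$ according to which density is larger. For one of the two choices $v=\pm t_0\mu$, and with $i_0=\lceil\log_4m\rceil$, we get
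\[
\frac{h(t_0)}2\le\E\big(1-e^{-D_v/2}\big)_+^2\le\E\big[1\wedge(D_v)_+^2\big]\le\frac1m+4\sum_{i=0}^{i_0}4^{-i}\,\P(D_v\ge2^{-i}).
\]
Since $1/m\le h(t_0)/4$, some $i\le i_0$ has $\P(D_v\ge2^{-i})\gtrsim4^ih(t_0)/L$. Put $k=2^i\lceil\log\lambda_0\rceil$. Concavity of $\log f$ gives $D_{kv}\ge kD_v$, and so
\[
p(kv,\lambda_0)\ge k^2h(t_0)/L^2\ge\theta .
\]
As $kt_0\lesssim n\sqrt m=o(m^2)$, we may apply \eqref{S1} with $t=\pm kt_0$. It yields $S^*\gtrapprox n\eps^2h(t_0)/t_0^2$, and \eqref{t0} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $Z_i=\psi(Y_i)-\psi(X_i')$. Under $\mathcal H_0$, given the first two groups, the $Z_i$ are independent and symmetric, whatever $F$ is. Conditioning on their absolute values and applying Hoeffding's inequality gives
\[
\P_0(\hc\ge x)\le2n^Ce^{-x^2/2},
\]
where $n^C$ bounds $|\Psi|$. This tends to $0$ at $x=L$.

Under $\mathcal H_1$ it is enough to show that $S^*\ge L^4$. For the best score, the inequalities of Chebyshev and Markov then give $|\sum Z_i|\ge n_1|\E Z|/2$ and $\sum Z_i^2\le Ln_1\E Z^2$ with probability $1-O(1/L)$. On that event $\hc^2\gtrsim L^3$.

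\medskip\noindent\emph{Reduction to the grid.} If $|\mu|>m$, then by \eqref{env} the score $\IND{|x|>m/2}$ has $S(\psi)\gtrsim n\eps\ge I/2$, and we are done. Otherwise let $\nu$ be the grid point nearest to $\mu$. The density $f$ is unimodal along lines, so \eqref{env} implies $\int|f(\cdot-\mu)-f(\cdot-\nu)|\lesssim|\mu-\nu|\lesssim m^{-2}$. Replacing $\mu$ by $\nu$ therefore changes $\sqrt I$ by $o(1)$, and changes the law of the data by $o(1)$ in total variation. At the cost of a factor $2$ in \eqref{cond}, we may assume that $\mu$ is on the grid.

\medskip\noindent\emph{Locating the information.} We slice the likelihood ratio, as in the reverse data processing inequality of \cite{pjl}. With $f_\mu=f(\cdot-\mu)$,
\[
I\le n\int\frac{(g-f)^2}{g+f}\le n\eps^2\int\frac{(f_\mu-f)^2}{f+\eps f_\mu}.
\]
Where $f_\mu<\lambda_0f$, the last integrand is $\lesssim(\sqrt{f_\mu}-\sqrt f)^2$. Elsewhere it is at most $f_\mu\cdot[(f_\mu/f)\wedge(1/\eps)]$. Divide this second region according to the dyadic value of $f_\mu/f$, putting all values above $1/\eps$ in one piece. There are $O(L)$ pieces, so one of the following holds.
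\begin{enumerate}
\item[(A)] $I\lesssim n\eps^2h$.
\item[(B)] $I\lessapprox n\eps^2\lambda p$ for some $\lambda\in[\lambda_0,\lambda_0/\eps]$, where $p=p(\mu,\lambda)$. In this case $n\eps p\gtrapprox I$.
\end{enumerate}

\noindent\emph{The bound in terms of $\Delta_1$.} We claim that
\begin{equation}\label{first}
S^*\gtrapprox I\wedge\frac{I^2}{n\omega}.
\end{equation}
In case (A) this follows from Lemma~\ref{lem:amplify} and \eqref{convex}. In case (B) with $p\ge\theta$ it follows from \eqref{S2}. In case (B) with $p<\theta$, we have $h\ge(1-\lambda^{-1/2})^2p\ge p/4$. Lemma~\ref{lem:amplify} then gives $S^*\gtrapprox n\eps^2p^2/\omega\gtrapprox I^2/(n\omega)$. This proves the claim. If $\Delta=\Delta_1$, then \eqref{cond} and \eqref{first} give $S^*\ge L^4$ for $C_*$ large.

\medskip\noindent\emph{The bound in terms of $\Delta_2$.} Suppose now that $\Delta=\Delta_2<\Delta_1$. From \eqref{Delta},
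\[
\Delta_2=\Delta_1(\eps\Delta_1)^{\frac{d-1}{d+3}}.
\]
Hence $\eps\Delta_1<1$ and $\Delta_2\ge\eps\Delta_1^2=n\eps\omega$. By \eqref{cond}, $I/(n\eps)\gtrsim\omega L^{C_*}$.

In case (A), \eqref{convex} gives $h\ge\omega$, and Lemma~\ref{lem:amplify} gives $S^*\gtrapprox I$. In case (B), $p\gtrapprox I/(n\eps)$, so that $p\ge\theta$ for $C_*$ large. Then \eqref{S2} gives
\[
S^*\gtrapprox I\wedge mn\eps^2\Big(\frac I{n\eps}\Big)^{\frac{d+3}2}=I\wedge\Big(\frac I{\Delta_2}\Big)^{\frac{d+3}2}.
\]
The powers of $L$ hidden in these bounds do not depend on $C_*$. So $S^*\ge L^4$ for $C_*$ large.
\end{proof}

Substituting $\eps=n^{-\beta}$ and $m\asymp n^\alpha$ in Theorems~\ref{thm:lower} and~\ref{thm:upper} gives the boundary \eqref{boundary}. This is a worst-case statement. When the null is regular, the same test pays no polynomial price, even in a balanced design.

\begin{prp}
Let $F$ be a fixed log-concave distribution with a positive density such that, for some $b>0$,
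\[
|\log f(x)-\log f(y)|\le b(1+|x|+|y|)^b|x-y|\qquad\text{for all }x,y.
\]
Under \eqref{mn}, the test \eqref{HC} is asymptotically powerful when $I\ge L^C$, with $C$ depending on $F$.
\end{prp}

\begin{proof}
Here constants may depend on $F$. The hypothesis survives the standardization, with a different $b$. Let $\rho\ge m^{-4}$ and $x\in K_{2\kappa\rho}\setminus\hK_\rho$. Then $|x|\lesssim L$, so $f\ge f(x)/2\ge\kappa\rho$ on a ball of radius $\gtrapprox1$ centered at $x$. Half of this ball lies in a halfspace disjoint from $\hK_\rho$. Lemma~\ref{lem:level}(b) gives $f(x)\lessapprox1/m$, and hence $F(K_{2\kappa\rho}\setminus\hK_\rho)\lessapprox1/m$.

So, after doubling $\kappa$ and enlarging $C_0$, \eqref{miss} holds with $\omega=1/m$. The proof of \eqref{first} uses about $\omega$ only \eqref{miss} and the bounds $1/m\le\omega\le m^{-2/(d+1)}$. With $\omega=1/m$ it gives $S^*\gtrapprox I$.
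\end{proof}

In particular, the test attains the oracle detection boundary when the coordinates of $X_1$ are independent generalized Gaussian with exponent $\gamma\ge1$, and for invertible affine images of such laws.

\section{Other tests}
The direct multivariate version of the test in \cite{huang} maximizes the two-sample higher criticism over all projections. Take $m=n$, let $\widehat F$ and $\widehat G$ be the empirical measures of the two samples, and let $\widehat W=(\widehat F+\widehat G)/2$. The statistic is
\[
\hc_{\rm proj}=\sup_{U\text{ halfspace}}\sqrt{\frac n2}\,\frac{\widehat G(U)-\widehat F(U)}{\sqrt{\widehat W(U)(1-\widehat W(U))}}.
\]
We use the critical value $\log n$, as in \cite{huang}.

\begin{prp}
Let $d\ge2$, $m=n$ and $n\eps\ge1$. Let $F$ be uniform on $B$, and let $|\mu|=(n\eps)^{-2/(d+1)}\wedge(n\eps^2)^{-1/2}$. Then the test that rejects when $\hc_{\rm proj}\ge\log n$ is asymptotically powerless, although
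\[
I\gtrsim(n\eps)^{\frac{d-1}{d+1}}\wedge\sqrt n .
\]
\end{prp}

\begin{proof}
Put $\sigma=|\mu|\le1$. We have $I\ge n\eps F_\mu(\R^d\setminus B)\gtrsim n\eps\sigma$, which is the stated bound.

Let $U=\{x:\langle u,x\rangle\ge1-z\}$ with $|u|=1$. For $0\le z\le2$, the mass $F(U)$ is of order $z^{(d+1)/2}$, and its derivative in $z$ is $O(z^{(d-1)/2})$. If $z\le\sigma$, then $|G(U)-F(U)|\lesssim\eps\sigma^{(d+1)/2}\le1/n$. If $z>\sigma$, then
\[
\frac{(G(U)-F(U))^2}{F(U)}\lesssim\eps^2\sigma^2(z\wedge2)^{(d-3)/2}\lesssim\eps^2\sigma^2+\eps^2\sigma^{(d+1)/2}\lesssim\frac1n .
\]
In both cases $|G(U)^{1/2}-F(U)^{1/2}|\lesssim n^{-1/2}$. By (F5), with probability tending to one, $|\widehat G(U)^{1/2}-\widehat F(U)^{1/2}|\lesssim\sqrt{L/n}$ for all halfspaces. Apply this to whichever of $U$ and its complement has $\widehat W$-mass at most $1/2$. It gives $\hc_{\rm proj}\lesssim\sqrt L$, so the power tends to $0$.
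\end{proof}

With $\eps=n^{-\beta}$, this test can thus fail at the information exponent $\frac{(d-1)(1-\beta)}{d+1}\wedge\frac12$. That exponent is strictly larger than $r^*$ for every $d\ge2$ and every $0\le\beta<1$.

\end{document}
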